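# Exact and Well-Conditioned Local Linearizations of Nonlinear Eigenvalue Problems, with Size Determined by the Resolvent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pencils obtained from rational approximations of an $m\times m$ nonlinear eigenvalue problem grow with the degree of the approximation. We prove that this growth is not intrinsic. Let $\Omega$ be the interior of an analytic Jordan curve, let $\Sigma\subset\Omega$ be compact, and let $T$ be regular and holomorphic near $\overline\Omega$. Then $T$ has an exact linearization $\lambda I-A$ in $\Sigma$ of size at most $C\chi$. Here $\chi$ is the number of eigenvalues of $T$ in $\Omega$ plus the mean over $\partial\Omega$ of $\sum_i\log^+(1/\sigma_i(T))$. The matrix $A$ and the equivalence transformations have norm at most $C$, and the inverse transformations have norm at most $C\max\{1,\sup_\Omega\|T\|\}$. The constant $C$ depends only on $\Sigma$ and $\Omega$. A converse shows that this order cannot be improved among bounded monic pencils with bounded transformations, up to shrinking the set and rescaling $T$ by a constant. If $T$ is bounded in $\Omega$ and has a bounded inverse at one point of $\Sigma$, the size is $O(m)$. The main tool is a Weierstrass division theorem for matrices whose constants do not depend on the dimension.

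## 1. Introduction

A nonlinear eigenvalue problem (NLEP) asks for the points of a target set $\Sigma$ at which an $m\times m$ holomorphic matrix $T(\lambda)$ is singular [13]. A standard strategy replaces $T$ by a rational matrix of degree $N$, and this rational matrix by a pencil [14, 16, 19]. Dopico, Marcaida, Quintana and Van Dooren [6, 7] identified the precise sense in which these pencils are linearizations. They are *local* linearizations, related to the rational matrix by transformations that need to be invertible only in $\Sigma$.

The definition in [6] leaves much more freedom than these pencils use. In the absence of low rank structure their size is about $mN$, and $N$ increases with the required accuracy. The definition is also qualitative, and the conclusions of [6] point to conditioning and backward stability as the next questions. We therefore ask: *how large must a local linearization be if it is to be exact and well conditioned?*

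Two exact constructions are classical. Gohberg, Kaashoek and Lay [11] linearize every holomorphic operator function, but on an infinite dimensional space. The theory of Kaashoek, van der Mee and Rodman [15] gives, for matrices, a pencil whose size is the number of eigenvalues in the region. Closely related representations of the resolvent $T^{-1}$ underlie contour integral methods [3] and recent resolvent-based eigensolvers [20]. However, linearizations of that size cannot be uniformly well conditioned (Example 4.7).

In systems theory, the closest results are those on relative error model reduction [10, 12]. They preserve the zeros in a half-plane and bound the error by the Hankel singular values of an associated phase matrix. We are not aware of an earlier a priori bound for the size of an exact linearization with dimension-free conditioning.

We obtain the following results for square regular matrices $T$ and compact sets $\Sigma\subset\Omega$. The constants $C$ depend only on $\Sigma$ and $\Omega$.

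1. Let $\Omega$ be any bounded domain, and assume $\|T\|\le 1$ in $\Omega$ and $\|T(\lambda_0)^{-1}\|\le\kappa$ at one point $\lambda_0\in\Sigma$. Then $T$ is equivalent in $\Sigma$ to a standard eigenvalue problem of size at most $Cm\log(2\kappa)$. The matrix, the transformations and their inverses are bounded by $C$ (Theorem 4.1). No bound for the resolvent on a contour, and no separation of the eigenvalues, is assumed.
2. Let $\Omega$ be bounded by an analytic Jordan curve, and let $T$ be holomorphic near $\overline\Omega$. Then the size can be bounded by $C\chi(T)$, where $\chi(T)$ is the quantity in the abstract (Theorem 4.3). The dimension $m$ does not appear in this bound.
3. Conversely, a bounded monic linearization in $\overline\Omega$ with bounded transformations has size at least a constant times $\chi(KT)$, where $K$ is the bound (Theorem 4.5).

Thus the number of eigenvalues is only one part of the size of a well-conditioned linearization. The other part is a logarithmic mean of the resolvent. Their sum is essentially the characteristic function introduced by O. Nevanlinna [17] for operator valued meromorphic functions.

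The entries of our pencils depend nonlinearly on $T$, in contrast with those in [14, 16, 19]. The proofs combine a determinant inequality for block Toeplitz matrices with the barrier method of Batson, Spielman and Srivastava [2], which we use to select poles.

Section 2 contains definitions and quoted results. The division theorem is proved in Section 3, and the upper and lower bounds in Section 4. Section 5 gives consequences for rational approximations of NLEPs and a finite construction for discs. Section 6 lists what remains open.

## 2. Preliminaries

We use Euclidean and spectral norms, write $\|F\|_\Sigma=\sup_{\lambda\in\Sigma}\|F(\lambda)\|$, and denote singular values by $\sigma_i$. Holomorphic in a compact set means holomorphic in a neighborhood of it. A square matrix $T(\lambda)$ is *regular* if $\det T\not\equiv0$. Its eigenvalues are the zeros of $\det T$, counted with multiplicity.

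The open disc with center $c$ and radius $r$ is $D(c,r)$, and $\mathbb D=D(0,1)$. The Hardy space of $\mathbb C^m$-valued functions in $\mathbb D$ is $H^2$. Throughout, $C$ denotes positive constants that **depend only on $\Sigma$ and $\Omega$** and may change from line to line.

**Definition 2.1.** Let $T$ be square and holomorphic in a compact set $\Sigma$. A square pencil $L$ is a *linearization of $T$ in $\Sigma$* if there are integers $s_1,s_2\ge0$ and matrices $E,F$, holomorphic and invertible in $\Sigma$, such that
$$
E(\lambda)\operatorname{diag}(T(\lambda),I_{s_1})F(\lambda)=\operatorname{diag}(L(\lambda),I_{s_2}).\tag{2.1}
$$
We call $E$ and $F$ the *multipliers*. The pencil is *monic* if $L=\lambda I-A$. The empty pencil is allowed.

If $T$, $E$ and $F$ are rational, this is the linearization with empty state matrix of [6, Section 4.1]. In all cases, $T$ and $L$ have the same eigenvalues in $\Sigma$, with the same partial multiplicities.

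**Definition 2.2.** Let $\Omega$ be the interior of an analytic Jordan curve, and let $\mu$ be normalized arc length on $\partial\Omega$. For $T$ regular and holomorphic in $\overline\Omega$, set
$$
\chi(T)=\#\{\text{eigenvalues of }T\text{ in }\Omega\}+\int_{\partial\Omega}\sum_{i}\log^+\frac1{\sigma_i(T(\lambda))}\,d\mu(\lambda).
$$

This is a version of the characteristic of $T^{-1}$ in [17], with the poles counted without logarithmic weights. It is finite even if there are eigenvalues on $\partial\Omega$.

We will use two classical results.

**Lemma 2.3** (Douglas [8]). *Let $\mathcal C,\mathcal M$ be bounded Hilbert space operators with the same target space. If $\mathcal C\mathcal C^*\le\mathcal M\mathcal M^*$, then $\mathcal C=\mathcal M\mathcal Q$ for a contraction $\mathcal Q$.*

**Lemma 2.4** (spectral factorization [21, 18]). *Let $\Phi$ be a measurable Hermitian matrix function on the unit circle with $I\le\Phi\le M^2I$. There is a matrix $O$, holomorphic and invertible in $\mathbb D$, with $\|O\|_{\mathbb D}\le M$, $\|O^{-1}\|_{\mathbb D}\le1$, and $O^*O=\Phi$ almost everywhere on the circle.*

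Our pencils are of the type used in [19], with residues of rank one. Given a diagonal $n\times n$ matrix $\Xi$, an $m\times n$ matrix $W$ and an $n\times m$ matrix $B$, define
$$
P(\lambda)=\lambda I_m+W(\Xi-\lambda I)^{-1}B,\qquad A=\begin{bmatrix}0&-W\\-B&\Xi\end{bmatrix}.\tag{2.2}
$$
Direct multiplication gives
$$
\lambda I-A=\begin{bmatrix}I&W(\lambda I-\Xi)^{-1}\\0&I\end{bmatrix}\begin{bmatrix}P(\lambda)&0\\0&I\end{bmatrix}\begin{bmatrix}I&0\\B&\lambda I-\Xi\end{bmatrix}.\tag{2.3}
$$
Suppose that $W$, $B$ and $\Xi$ have norm at most $C$, and that the diagonal entries of $\Xi$ are at distance at least $1/C$ from $\Sigma$. Then $A$, the two outer factors in (2.3) and their inverses are bounded by $C$ in $\Sigma$, regardless of $m$ and $n$.

## 3. Division by a holomorphic matrix in a subset of $\mathbb C$

In this section we show that every bounded holomorphic matrix is a small right multiple of $T$ plus a rational matrix with few poles. First we count the directions in which division by $T$ is not small. Then we choose poles that account for those directions.

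### 3.1. An inequality for block Toeplitz matrices

Let $T$ be holomorphic in $\mathbb D$, with $T(0)$ invertible. Denote by $\mathbf T_N$ the $mN\times mN$ block lower triangular Toeplitz matrix that represents multiplication by $T$ on the first $N$ Taylor coefficients. For $0<\rho<1$, put $\mathbf D_N=\operatorname{diag}(I_m,\rho I_m,\dots,\rho^{N-1}I_m)$. The next proof uses a ratio of consecutive determinants, as in Szegő's theory.

**Lemma 3.1.** *Assume $\|T\|_{\mathbb D}\le1$, let $\eta>0$, and set*
$$
\beta=\frac{-2\log|\det T(0)|+m\log(1+\eta^{-2})}{1-\rho^2}.
$$

*(a) For every $N$, the singular values $s_j$ of $\mathbf D_N\mathbf T_N^{-1}$ satisfy $\displaystyle\sum_j\frac{s_j^2}{s_j^2+\eta^2}\le\beta$.*

*(b) There is a closed subspace of $H^2$ of codimension at most $2\beta$ such that, for every $f$ in it, $g=T^{-1}f=\sum_k g_k\lambda^k$ is holomorphic in $D(0,\rho)$ and $\sum_k\rho^{2k}\|g_k\|^2\le\eta^2\|f\|^2$.*

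*Proof.* (a) Put $X_N=\eta^{-2}\mathbf T_N^{-*}\mathbf D_N^2\mathbf T_N^{-1}$, with $X_0$ empty. Since $\mathbf T_N$ is lower triangular and Toeplitz, two facts hold:

- deleting the first block row and column of $X_N$ gives $\rho^2X_{N-1}$;
- $X_N\ge\operatorname{diag}(X_{N-1},0)$, because the first $N-1$ blocks of $\mathbf D_N\mathbf T_N^{-1}f$ are $\mathbf D_{N-1}\mathbf T_{N-1}^{-1}(f_0,\dots,f_{N-2})$.

Let $S$ be the $m\times m$ Schur complement of the trailing block $I+\rho^2X_{N-1}$ in $I+X_N$. Then
$$
\det(I+X_N)=\det S\,\det(I+\rho^2X_{N-1})\le\det S\,\det(I+\rho^2X_N).\tag{3.1}
$$
The number $y^*Sy$ is the minimum of $f^*(I+X_N)f$ over all $f$ with first block $y$. Take $f=\mathbf T_N(x,0,\dots,0)$, whose first block is $T(0)x$. By Parseval's identity $\|f\|\le\|x\|$, and $f^*X_Nf=\eta^{-2}\|x\|^2$. Hence $T(0)^*ST(0)\le(1+\eta^{-2})I$, and so $\log\det S\le(1-\rho^2)\beta$.

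The eigenvalues of $X_N$ are $x_j=s_j^2/\eta^2$. Using $1-1/t\le\log t$ and (3.1), we obtain
$$
(1-\rho^2)\sum_j\frac{x_j}{1+x_j}\le\sum_j\log\frac{1+x_j}{1+\rho^2x_j}\le\log\det S\le(1-\rho^2)\beta .
$$

(b) By (a), at most $k=\lfloor2\beta\rfloor$ of the $s_j$ exceed $\eta$. Write $f_{[N]}$ for the first $N$ coefficients of $f$. For each $N$ there are thus orthonormal $u_1^N,\dots,u_k^N\in H^2$ such that $\|\mathbf D_N\mathbf T_N^{-1}f_{[N]}\|\le\eta\|f\|$ whenever $f$ is orthogonal to them. Pass to a subsequence along which each $u_i^N$ converges weakly to some $u_i$.

Let $f$ be orthogonal to $u_1,\dots,u_k$. Then $f^N=f-\sum_i\langle f,u_i^N\rangle u_i^N$ tends to $f$ in norm, and $\|f^N\|\le\|f\|$. For $N_0\le N$, triangularity gives $\|\mathbf D_{N_0}\mathbf T_{N_0}^{-1}f^N_{[N_0]}\|\le\eta\|f\|$. Let first $N$ and then $N_0$ tend to infinity. This proves the bound for the coefficients $g_k$, which implies that $g$ is holomorphic in $D(0,\rho)$. $\square$

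### 3.2. Selection of the poles

The next lemma is a variant of the sparsification theorem of [2]. Versions with two families of vectors, and with an effective dimension in place of the rank, appear in [4] and in [5, 1], respectively. We need both features at once, so a proof is given in Appendix A.

**Lemma 3.2.** *Let $Y$ be the disjoint union of compact metric spaces $Y_1,\dots,Y_m$, each with a Borel probability measure. Let $y\mapsto a_y$ be a continuous map from $Y$ to a Hilbert space, and put $\mathcal G=\int_Ya_ya_y^*\,dy$. Let $\mathcal R$ be bounded, with $\mathcal R\ge\varepsilon I$ for some $\varepsilon>0$. Let $d$ be an integer with*
$$
d\ge\max\{m,\ \operatorname{tr}\mathcal G(\mathcal G+\mathcal R)^{-1}\}.
$$
*Then there are $y_1,\dots,y_{8d}\in Y$ and $w_1,\dots,w_{8d}\ge0$ such that*
$$
\mathcal G\le\mathcal R+\sum_jw_ja_{y_j}a_{y_j}^*,\qquad\sum_{j:\,y_j\in Y_i}w_j\le9\quad(i=1,\dots,m).
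$$

We can now prove the main result of this section.

**Theorem 3.3** (uniform division). *Let $\Omega$ be a bounded domain and let $\Sigma\subset\Omega$ be compact and nonempty. There is a compact set $\Gamma\subset\Omega\setminus\Sigma$, depending only on $\Sigma$ and $\Omega$, with the following property. Let $T$ be $m\times m$ and holomorphic in $\Omega$, with*
$$
\|T\|_\Omega\le1,\qquad\nu(T):=-\log\max_{\lambda\in\Sigma}|\det T(\lambda)|<\infty,
$$
*and let $0<\delta\le1/2$. Then there are an integer*
$$
n\le C\bigl(\nu(T)+m\log(1/\delta)\bigr),
$$
*a diagonal $n\times n$ matrix $\Xi$ with diagonal entries in $\Gamma$, and an $m\times n$ matrix $W$ with $\|W\|\le3$, such that every bounded holomorphic $m\times p$ matrix $H$ in $\Omega$ can be written near $\Sigma$ as*
$$
H(\lambda)=W(\Xi-\lambda I)^{-1}B+T(\lambda)X(\lambda).\tag{3.2}
$$
*Here $B$ is constant, $X$ is holomorphic in $\Sigma$, $\|B\|\le C\|H\|_\Omega$ and $\|X\|_\Sigma\le\delta\|H\|_\Omega$.*

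*Proof.* Write $\nu=\nu(T)$.

*Step 1: geometry.* Cover $\Sigma$ by finitely many discs $D_l=D(c_l,r_l)$ such that the compact set $\Sigma_1=\bigcup_l\overline{D(c_l,5r_l)}$ lies in $\Omega$. Put $\Omega_1=\bigcup_lD_l$. Let $\Gamma\subset\Omega\setminus\Sigma_1$ be a finite union of oriented segments for which Cauchy's formula holds at the points of $\Sigma_1$, for all functions holomorphic in $\Omega$.

We claim that each $D_l$ contains a point $z_l$ with
$$
-\log|\det T(z_l)|\le C\nu.\tag{3.3}
$$
The function $u=-\log|\det T|$ is nonnegative and superharmonic. Fix a connected compact subset of $\Omega$ containing $\Sigma$ and all the $c_l$. Fix also $0<t\le\min_l r_l$ such that the $4t$-neighborhood of this set lies in $\Omega$.

Let $v,v'$ be points of the set with $|v-v'|\le t$, and let $z\in D(v,t)$. Then $D(v',t)\subset D(z,3t)\subset\Omega$. The area mean of $u$ over $D(z,3t)$ is at most $u(z)$, so $D(v',t)$ contains a point $z'$ with $u(z')\le9u(z)$. Any two points of the set are joined by a chain of at most $C$ such steps. Starting at a point of $\Sigma$ where $u=\nu$, we obtain (3.3).

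*Step 2: the operators.* Let $\mathcal H$ be the Bergman space of square integrable holomorphic functions $\Omega_1\to\mathbb C^m$. Let $\mathcal T$ be multiplication by $T$ on $\mathcal H$. Put $Y_i=\Gamma\times\{i\}$, with normalized arc length, and define
$$
a_{(\xi,i)}(\lambda)=\frac{e_i}{\xi-\lambda},\qquad\mathcal C\varphi=\int_Y\varphi(y)a_y\,dy,\qquad\mathcal G=\mathcal C\mathcal C^*=\int_Ya_ya_y^*\,dy .
$$
The operator $\mathcal C:L^2(Y)\to\mathcal H$ is Hilbert–Schmidt. The same integral defines $\mathcal C\varphi$ near $\Sigma_1$, and $\|\mathcal C\varphi\|_{\Sigma_1}\le C\|\varphi\|$.

For $0<\eta\le1/2$, we claim that there is a closed subspace $\mathcal S_\eta\subset L^2(Y)$ of codimension at most $C(\nu+m\log(1/\eta))$ such that
$$
\varphi\in\mathcal S_\eta\quad\Longrightarrow\quad\mathcal C\varphi=\mathcal Tg\ \text{ for some }g\in\mathcal H\text{ with }\|g\|\le\eta\|\varphi\|.\tag{3.4}
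$$
Indeed, $D_l\subset D(z_l,2r_l)$ and $D(z_l,4r_l)\subset\Sigma_1$. The map $\varphi\mapsto(\mathcal C\varphi)(z_l+4r_lz)$ from $L^2(Y)$ to $H^2$ has norm at most $C$. Apply Lemma 3.1(b) to $T(z_l+4r_lz)$, with $\rho=1/2$ and with $\eta/C$ in place of $\eta$. Let $\mathcal S_\eta$ be the intersection over $l$ of the preimages of the resulting subspaces. Its codimension is bounded as claimed, by (3.3). For $\varphi\in\mathcal S_\eta$, the function $T^{-1}\mathcal C\varphi$ is holomorphic in every $D_l$. Its $L^2$ norm there is at most $C$ times the weighted coefficient norm in Lemma 3.1(b). Summing over $l$ gives (3.4).

*Step 3: the trace.* For $\varepsilon>0$, put
$$
\mathcal R=\eta^2\mathcal T\mathcal T^*+\varepsilon I,\qquad\mathcal Z=\mathcal C^*(\mathcal G+\mathcal R)^{-1}\mathcal C.
$$
Both $\mathcal C\mathcal C^*$ and $\eta^2\mathcal T\mathcal T^*$ are at most $\mathcal G+\mathcal R$. Therefore $0\le\mathcal Z\le I$ and $\eta^2\mathcal T^*(\mathcal G+\mathcal R)^{-1}\mathcal T\le I$. By (3.4),
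$$
\langle\mathcal Z\varphi,\varphi\rangle\le4^{-j}\|\varphi\|^2\qquad\text{for }\varphi\in\mathcal S_{2^{-j}\eta},\quad j\ge0.
$$
By the min–max principle, $\mathcal Z$ has at most $k_j=C(\nu+m\log(1/\eta)+mj)$ eigenvalues larger than $4^{-j}$. Consequently,
$$
\operatorname{tr}\mathcal G(\mathcal G+\mathcal R)^{-1}=\operatorname{tr}\mathcal Z\le\sum_{j\ge1}4^{1-j}k_j\le C\bigl(\nu+m\log(1/\eta)\bigr),
$$
uniformly in $\varepsilon$.

*Step 4: division.* Apply Lemma 3.2 with an integer $d\le C(\nu+m\log(1/\eta))$ that does not depend on $\varepsilon$, and put $n=8d$. The points $y_j=(\xi_j,i_j)$ and the weights $w_j$ lie in compact sets. Letting $\varepsilon\to0$ along a subsequence, we obtain points and weights that satisfy the same bounds and
$$
\mathcal C\mathcal C^*\le\sum_{j=1}^nw_ja_{y_j}a_{y_j}^*+\eta^2\mathcal T\mathcal T^*.
$$
Let $\Xi=\operatorname{diag}(\xi_j)$, and let $W$ have columns $\sqrt{w_j}\,e_{i_j}$. Then $WW^*$ is diagonal with entries at most $9$. By Lemma 2.3 there are contractions $\mathcal B:L^2(Y)\to\mathbb C^n$ and $\mathcal X:L^2(Y)\to\mathcal H$ such that
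$$
\mathcal C\varphi=W(\Xi-\lambda I)^{-1}\mathcal B\varphi+\eta\,\mathcal T\mathcal X\varphi .
$$
For $x\in\mathbb C^p$, Cauchy's formula gives $Hx=\mathcal C\varphi_x$, where $\varphi_x$ is linear in $x$ and $\|\varphi_x\|\le C\|H\|_\Omega\|x\|$. Define $Bx=\mathcal B\varphi_x$ and $X(\lambda)x=\eta(\mathcal X\varphi_x)(\lambda)$. Then (3.2) holds and $\|B\|\le C\|H\|_\Omega$. Evaluation at a point of $\Sigma$ has norm at most $C$ on $\mathcal H$, so $\|X\|_\Sigma\le C\eta\|H\|_\Omega$. Choose $\eta=\delta/C$. $\square$

## 4. Local linearizations with bounded multipliers

### 4.1. Linearizations of size proportional to $m$

Dividing $T-\lambda I$ by $T$ gives a matrix form of the Weierstrass preparation theorem.

**Theorem 4.1.** *Let $\Sigma$, $\Omega$, $T$ and $\delta$ be as in Theorem 3.3. There are a rational matrix $P$ as in (2.2), with $n\le C(\nu(T)+m\log(1/\delta))$, and a matrix $U$ holomorphic in $\Sigma$, such that*
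$$
T(\lambda)U(\lambda)=P(\lambda),\qquad\|U-I\|_\Sigma\le\delta.
$$
*The pencil $\lambda I-A$ in (2.2), of size $m+n$, is a linearization of $T$ in $\Sigma$, with*
$$
\|A\|,\ \|E^{\pm1}\|_\Sigma,\ \|F^{\pm1}\|_\Sigma\le C .
$$
*If $T$ is rational, so are $U$, $E$ and $F$. If $\|T(\lambda_0)^{-1}\|\le\kappa$ for some $\lambda_0\in\Sigma$, then the choice $\delta=1/2$ gives size at most $Cm\log(2\kappa)$.*

*Proof.* The matrix $H=T-\lambda I$ satisfies $\|H\|_\Omega\le C$. Apply Theorem 3.3 to it, with $\delta/C$ in place of $\delta$. Then (3.2) reads $T(I-X)=P$, and we set $U=I-X$. By (2.3), equation (2.1) holds with
$$
E=\begin{bmatrix}I&W(\lambda I-\Xi)^{-1}\\0&I\end{bmatrix},\qquad F=\begin{bmatrix}U&0\\B&\lambda I-\Xi\end{bmatrix}.
$$
These matrices and their inverses are bounded by $C$ in $\Sigma$. If $T$ is rational, so is $U=T^{-1}P$. Finally, $\nu(T)\le m\log\kappa$. $\square$

**Remark 4.2.** The form of $E$ shows that the left eigenvectors of $T$ are the first blocks of the left eigenvectors of $A$, for eigenvalues in $\Sigma$. Applying the theorem to the transpose of $T$ gives a factorization $UT=P$ and the same recovery rule for right eigenvectors.

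### 4.2. Linearizations of size proportional to the characteristic

In large problems, most singular values of $T$ may stay away from zero. The next theorem shows that those directions do not contribute to the size.

**Theorem 4.3.** *Let $\Omega$ be the interior of an analytic Jordan curve, and let $\Sigma\subset\Omega$ be compact. Let $T$ be regular and holomorphic in $\overline\Omega$, and put $M=\max\{1,\|T\|_\Omega\}$. Then $T$ has a linearization $\lambda I_n-A$ in $\Sigma$ with*
$$
n\le C\chi(T),\qquad\|A\|,\ \|E^{\pm1}\|_\Sigma,\ \|F\|_\Sigma\le C,\qquad\|F^{-1}\|_\Sigma\le CM.
$$
*The multiplier $E$ is rational, and so is $F$ if $T$ is rational.*

*Proof.* Let $\psi:\mathbb D\to\Omega$ be conformal. It extends conformally across the unit circle. In Steps 1 and 2 we regard all matrices as functions of $z=\psi^{-1}(\lambda)$. Choose $1/2\le r_0<r<1$ such that $\Sigma\subset\Sigma':=\psi(\{|z|\le r_0\})$, and put $\Omega'=\psi(D(0,r))$.

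*Step 1: normalization.* On the unit circle, let $\Phi$ be obtained from $T^*T$ by replacing each eigenvalue smaller than $1$ by $1$. Let $O$ be the factor in Lemma 2.4 and put $\widetilde T=TO^{-1}$. Since $T^*T\le\Phi$ on the circle, $\|\widetilde T\|_{\mathbb D}\le1$.

The function $\log|\det O|$ is bounded and harmonic, with boundary values $\sum_i\log^+\sigma_i(T)$. Write $\langle\cdot\rangle_t$ for the mean over $|z|=t$. Then
$$
\langle-\log|\det\widetilde T|\rangle_{1/2}=\Bigl\langle\sum_i\log^+\frac1{\sigma_i(T)}\Bigr\rangle_1+\langle\log|\det T|\rangle_1-\langle\log|\det T|\rangle_{1/2}.
$$
By Jensen's formula, the last difference is at most $\log2$ times the number of eigenvalues in $\Omega$. Also, $|\psi'|$ is bounded above and away from zero on the circle. Hence there is a point $z_0$ with $|z_0|=1/2$ and
$$
\nu:=-\log|\det\widetilde T(z_0)|\le C\chi(T).
$$

*Step 2: reduction of the dimension.* Choose constant unitary matrices $Q_1,Q_2$ such that $\widehat T=Q_1\widetilde TQ_2$ satisfies $\widehat T(z_0)=\operatorname{diag}(t_1,\dots,t_m)$ with $0<t_1\le\dots\le t_m\le1$. Put $\gamma=(1+r)^2/(1-r)^2$, and let $k$ be the number of $t_i$ smaller than $1-1/(2\gamma)$. Since $\nu=-\sum_i\log t_i\ge\sum_i(1-t_i)$, we have $k\le2\gamma\nu$.

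Partition $\widehat T$ with leading block of size $k$. For a unit vector $x\in\mathbb C^{m-k}$, the function $1-\operatorname{Re}x^*\widehat T_{22}(z)x$ is nonnegative and harmonic in $\mathbb D$, and it is at most $1/(2\gamma)$ at $z_0$. By Harnack's inequality it is at most $1/2$ for $|z|\le r$. Thus $\|\widehat T_{22}^{-1}\|\le2$ in $\Omega'$.

If $k=0$, the theorem follows with the empty pencil. Otherwise, in $\Omega'$ we have
$$
\widehat T\begin{bmatrix}I&0\\-\widehat T_{22}^{-1}\widehat T_{21}&\widehat T_{22}^{-1}\end{bmatrix}=\begin{bmatrix}3S&H_2\\0&I\end{bmatrix},\tag{4.1}
$$
where
$$
S=\tfrac13\bigl(\widehat T_{11}-\widehat T_{12}\widehat T_{22}^{-1}\widehat T_{21}\bigr),\qquad H_2=\widehat T_{12}\widehat T_{22}^{-1}.
$$
The right multiplier in (4.1) and its inverse are bounded by absolute constants. Moreover, $\|S\|_{\Omega'}\le1$ and $\|H_2\|_{\Omega'}\le2$. Since $|\det\widehat T_{22}|\le1$,
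$$
-\log|\det S(z_0)|\le\nu+k\log3\le C\nu.
$$

*Step 3: division.* Return to the variable $\lambda$. Apply Theorem 3.3 to the sets $\Sigma'\subset\Omega'$, the $k\times k$ divisor $S$ and the dividend $[\,S-\lambda I\ \ H_2\,]$, with $\delta=1/C$ sufficiently small. We obtain $\Xi$ of size at most $C(\nu+k)\le C\nu$, and
$$
S(I-X_1)=P:=\lambda I_k+W(\Xi-\lambda I)^{-1}B_1,\qquad H_2=W(\Xi-\lambda I)^{-1}B_2+SX_2,
$$
with $\|X_i\|_\Sigma\le1/2$ and $\|B_i\|\le C$. Therefore
$$
\begin{bmatrix}I&-W(\Xi-\lambda I)^{-1}B_2\\0&I\end{bmatrix}\begin{bmatrix}3S&H_2\\0&I\end{bmatrix}\begin{bmatrix}(I-X_1)/3&-X_2/3\\0&I\end{bmatrix}=\begin{bmatrix}P&0\\0&I\end{bmatrix}.
$$
Now (2.3) gives a monic pencil of size at most $C\nu\le C\chi(T)$.

All the multipliers used, and their inverses, are bounded by $C$ in $\Sigma$, except for the right multiplier $O^{-1}$. This one has norm at most $1$, and its inverse has norm at most $M$. All the left multipliers are rational. If $T$ is rational, solving (2.1) for $F$ shows that $F$ is rational. $\square$

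**Remark 4.4.** Steps 2 and 3 work for any $z_0$ with $|z_0|\le r_0$ at which $T$ is invertible. Hence, for any $\lambda_0\in\Sigma$, the size can also be bounded by
$$
C\Bigl(\max_{\partial\Omega}\sum_i\log^+\sigma_i(T)-\log|\det T(\lambda_0)|\Bigr).
$$
For example, suppose that $T(\lambda)-I$ has trace norm at most $t$ on $\partial\Omega$. Since $\sigma_i(T)\le1+\sigma_i(T-I)$, the size is at most $C(t-\log|\det T(\lambda_0)|)$, however large $m$ is.

### 4.3. A lower bound for the size

**Theorem 4.5.** *Let $\Omega$ and $T$ be as in Theorem 4.3, and let $K\ge1$. Let $L$ be an $n\times n$ linearization of $T$ in $\overline\Omega$ with $\|L\|_{\overline\Omega}\le K$ and $\|E\|_{\overline\Omega}\|F\|_{\overline\Omega}\le K$. Assume either that $L$ is monic, or that $\|L(\lambda_1)^{-1}\|\le K$ for some $\lambda_1\in\overline\Omega$. Then*
$$
\chi(KT)\le Cn\log(2K),
$$
*where $C$ depends only on $\Omega$.*

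*Proof.* The eigenvalues of $T$ in $\Omega$ are zeros of $\det L$, so there are at most $n$ of them. By (2.1),
$$
\operatorname{diag}(T^{-1},I)=F\operatorname{diag}(L^{-1},I)E.
$$
Each singular value of the left-hand side is thus at most $K$ times the corresponding singular value of $\operatorname{diag}(L^{-1},I)$. On $\partial\Omega$ this gives
$$
\sum_i\log^+\frac1{\sigma_i(KT)}\le\sum_i\log^+\frac1{\sigma_i(L)}=\sum_i\log^+\sigma_i(L)-\log|\det L|\le n\log K-\log|\det L|.\tag{4.2}
$$
The function $a\mapsto\int\log|\lambda-a|\,d\mu(\lambda)-\log(1+|a|)$ is continuous in $\mathbb C$ and tends to zero at infinity. It is therefore bounded.

Factor $\det L$ into a constant and at most $n$ factors $\lambda-a_j$. If $L$ is monic, we obtain $\int\log|\det L|\,d\mu\ge-Cn$. In the other case, the inequalities $|\lambda_1-a_j|\le C(1+|a_j|)$ give
$$
\int\log|\det L|\,d\mu\ge\log|\det L(\lambda_1)|-Cn\ge-n\log K-Cn.
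$$
Integrating (4.2) completes the proof. $\square$

**Remark 4.6.** Apply Theorem 4.3 to $KT$ and absorb the scalar $K$ in $F$. The resulting linearization of $T$ in $\Sigma$ is at most $C\log(2K)$ times as large as *any* pencil satisfying the hypotheses of Theorem 4.5. This is the sense in which the size is optimal, and it holds for each individual $T$. Some normalization of $L$ is necessary: the constant $T=e^{-t}$ is itself a pencil of size one, while $\chi(T)=t$ for $t>0$.

**Example 4.7.** Let $\Omega=\mathbb D$ and $T=I_m-2\lambda J$, where $J$ is a nilpotent Jordan block. Then $T(0)=I$, $\|T\|_\Omega\le3$ and $\det T=1$. There are no eigenvalues, so the empty pencil is a linearization. However, $\|T^{-1}\|\ge2^{m-1}$ on the unit circle, and hence
$$
\chi(KT)\ge(m-1)\log2-\log K.
$$
Suppose that $L$, $E^{\pm1}$ and $F^{\pm1}$ are bounded in $\overline{\mathbb D}$ by a constant independent of $m$. Then $L(0)^{-1}$ is bounded too, and Theorem 4.5 shows that the size of $L$ grows at least linearly in $m$. So the number of eigenvalues does not control the size, and the order $m$ in Theorem 4.1 cannot be lowered.

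### 4.4. Linearizations with a state matrix

The linearizations in [6] can also carry the poles. Recall that a linear polynomial system matrix $\left[\begin{smallmatrix}\mathsf A&\mathsf B\\-\mathsf C&\mathsf D\end{smallmatrix}\right]$ is *minimal in $\Sigma$* if $[\,\mathsf A\ \ \mathsf B\,]$ and $\left[\begin{smallmatrix}\mathsf A\\\mathsf C\end{smallmatrix}\right]$ have full rank at every point of $\Sigma$. It is then a linearization in $\Sigma$ of every rational matrix that is equivalent in $\Sigma$ to its transfer function $\mathsf D+\mathsf C\mathsf A^{-1}\mathsf B$.

**Corollary 4.8.** *Let $\Sigma$, $\Omega$ and $\delta$ be as in Theorem 3.3, and let $G=N_1N_2^{-1}$. Assume that $N_1,N_2$ are $m\times m$ rational matrices satisfying the hypotheses imposed there on $T$, and that $\left[\begin{smallmatrix}N_1\\N_2\end{smallmatrix}\right]$ has full column rank in $\Sigma$. Then $G$ has a linearization in $\Sigma$, in the sense of [6], with monic state matrix, coefficients of norm at most $C$, and size at most*
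$$
C\bigl(\nu(N_1)+\nu(N_2)+m\log(1/\delta)\bigr).
$$
*Its transfer function is $U_1GU_2^{-1}$, with $\|U_i-I\|_\Sigma\le\delta$.*

*Proof.* By Theorem 4.1 applied to the transposes, $U_iN_i=P_i=\lambda I-W_i(\lambda I-\Xi_i)^{-1}B_i$ for $i=1,2$. Consider
$$
\left[\begin{array}{ccc|c}\lambda I-\Xi_1&0&B_1&0\\0&\lambda I-\Xi_2&B_2&0\\0&W_2&\lambda I&I\\\hline-W_1&0&-\lambda I&0\end{array}\right].
$$
The first two diagonal blocks are invertible in $\Sigma$. Eliminating them leaves $\left[\begin{smallmatrix}P_2&I\\-P_1&0\end{smallmatrix}\right]$. This system matrix is minimal in $\Sigma$, because the $U_i$ are invertible there, and so the original pencil is minimal too. The transfer function is $P_1P_2^{-1}=U_1GU_2^{-1}$. $\square$

## 5. Application to rational approximations of NLEPs

### 5.1. Singular values and backward errors

Bounded multipliers transfer perturbation information between the two problems.

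**Corollary 5.1.** *Let $L=\lambda I-A$ be the linearization in Theorem 4.3.*

*(a) For all $\lambda\in\Sigma$ and all $i$,*
$$
C^{-1}\sigma_i(\operatorname{diag}(L,I))\le\sigma_i(\operatorname{diag}(T,I))\le CM\,\sigma_i(\operatorname{diag}(L,I)).
$$

*(b) Let $\Delta L$ be a pencil with $\varepsilon=\|\Delta L\|_\Sigma\le1/(CM)$, for a sufficiently large $C$. Then $L+\Delta L$ is a linearization in $\Sigma$ of a holomorphic matrix $T+\Delta T$ with $\|\Delta T\|_\Sigma\le CM\varepsilon$.*

*The same statements hold for the linearization in Theorem 4.1, with $M=1$.*

*Proof.* Part (a) follows from (2.1) and the bounds for the multipliers. For (b), write
$$
E^{-1}\operatorname{diag}(L+\Delta L,I)F^{-1}=\operatorname{diag}(T,I)+Z .
$$
Then $\|Z\|_\Sigma\le CM\varepsilon$, which is at most $1/2$ under the hypothesis. The block $I+Z_{22}$ is invertible in $\Sigma$. Eliminating it gives $\Delta T=Z_{11}-Z_{12}(I+Z_{22})^{-1}Z_{21}$, whose norm is at most $2\|Z\|_\Sigma$. $\square$

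Thus a backward stable eigensolver applied to $A$ returns, in $\Sigma$, the complete spectrum of one nearby NLEP. The amplification factor does not depend on $m$ or on any degree. The perturbation $\Delta T$ is holomorphic, but it need not preserve a split form or the poles of $T$.

**Example 5.2.** Let $Q_N$ be a rational approximation of $T$, such as those in [14], with poles outside a bounded domain $\Omega\supset\Sigma$. Assume that
$$
\|T\|_\Omega\|T(\lambda_0)^{-1}\|\le\kappa\ \text{ for some }\lambda_0\in\Sigma,\qquad\|Q_N-T\|_\Omega\le\frac{\|T\|_\Omega}{2\kappa}.
$$
Then $\|Q_N\|_\Omega\|Q_N(\lambda_0)^{-1}\|\le3\kappa$. By Theorem 4.1, $Q_N/\|Q_N\|_\Omega$ has a linearization in $\Sigma$ in the sense of [6], with multipliers and inverses bounded by $C$, and of size at most $Cm\log(6\kappa)$ for every such $N$. The basic NLEIGS pencil of $Q_N$ has size $mN$.

### 5.2. A finite construction for discs

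The construction does not require knowing the eigenvalues. For a disc it reduces to finitely many inversions of positive definite matrices, if a perturbation of $T$ is allowed.

**Proposition 5.3.** *Let $T$ be $m\times m$ and holomorphic in $\mathbb D$, with $\|T\|_{\mathbb D}\le1$ and $T(0)$ invertible. Let $\Sigma=\{|\lambda|\le r\}$ with $0<r<1$, and put*
$$
\eta=\tfrac14(1-\sqrt r)^{1/2},\qquad d=\left\lceil\frac{-2\log|\det T(0)|+m\log(1+\eta^{-2})}{1-\sqrt r}\right\rceil .
$$
*From the first $N$ Taylor coefficients of $T$, one obtains a monic pencil of size $m+8d$ by $8d$ steps of the procedure in Appendix A and one least squares problem. This pencil is a linearization in $\Sigma$ of some $T+\Delta T$ with $\|\Delta T\|_\Sigma\le Cr^{N/2}$. The matrices $A$, $E^{\pm1}$ and $F^{\pm1}$ are bounded by $C$, which depends only on $r$.*

*Proof.* Take $\rho=r^{1/4}$. Let each $Y_i$ consist of the $N$th roots of unity, with the uniform measure. Let $a_{(\xi,i)}\in\mathbb C^{mN}$ contain the first $N$ Taylor coefficients of $e_i/(\xi-\lambda)$. Then $\mathcal G=I$.

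Put $\mathcal R=\eta^2\mathbf T_N\mathbf D_N^{-2}\mathbf T_N^*$. Lemma 3.1(a) gives $\operatorname{tr}(I+\mathcal R)^{-1}\le d$, and clearly $d\ge m$. By Lemma 3.2, the matrix
$$
\mathcal M=\bigl[\sqrt{w_1}\,a_{y_1}\ \cdots\ \sqrt{w_{8d}}\,a_{y_{8d}}\ \ \ \eta\mathbf T_N\mathbf D_N^{-1}\bigr]
$$
satisfies $\mathcal M\mathcal M^*\ge I$.

Stack the first $N$ coefficients of $T-\lambda I$ in a block column $\mathbf H$. Its norm is at most $2$. The minimum norm solution of $\mathcal M\left[\begin{smallmatrix}B\\\mathbf X\end{smallmatrix}\right]=\mathbf H$ therefore has norm at most $2$. The polynomial $X=\eta\sum_{k<N}\mathbf X_k(\lambda/\rho)^k$ satisfies
$$
\|X(\lambda)\|\le2\eta(1-\sqrt r)^{-1/2}=\tfrac12\qquad\text{for }|\lambda|\le\sqrt r.
$$
Define $W$ and $\Xi$ as in the proof of Theorem 3.3, and $P$ by (2.2). The residual $P-T(I-X)$ vanishes to order $N$ at zero and is bounded by $C$ for $|\lambda|\le\sqrt r$. By Schwarz's lemma it is at most $Cr^{N/2}$ in $\Sigma$. Set $\Delta T=P(I-X)^{-1}-T$ and use (2.3). $\square$

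The accuracy is controlled by $N$, while the size of the pencil does not depend on $N$.

## 6. Conclusions and future work

A square regular NLEP that is holomorphic in a simply connected neighborhood of its target set is equivalent there to a finite standard eigenvalue problem, with dimension-free bounds for the equivalence. The size needed is governed by the characteristic of the resolvent, up to constant factors, a rescaling, and the passage from $\overline\Omega$ to $\Sigma$.

Several questions remain open. Our constants deteriorate as $\Sigma$ approaches $\partial\Omega$, and we have not optimized them. We have not treated singular problems or the preservation of symmetries. Finally, Proposition 5.3 is a statement in exact arithmetic, and a direct implementation works with matrices of order $mN$. We claim no reduction in running time. It would be useful to exploit the Toeplitz structure and to analyze the rounding errors made in forming $A$.

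## Appendix A. Proof of Lemma 3.2

We follow the barrier method of [2]. We may assume $\mathcal G\ne0$. After $k$ points have been chosen, put
$$
\mathcal K=\mathcal R+\sum_{j\le k}w_ja_{y_j}a_{y_j}^*+\Bigl(1-\frac k{4d}\Bigr)\mathcal G,\qquad g_i=1+\frac kd-\sum_{j\le k,\ y_j\in Y_i}w_j .
$$
We maintain the following conditions: $\mathcal K$ is positive and boundedly invertible, all $g_i$ are positive, and
$$
\operatorname{tr}\mathcal G\mathcal K^{-1}\le d,\qquad\sum_ig_i^{-1}\le d.\tag{A.1}
$$
They hold for $k=0$. For $k=8d$, the positivity of $\mathcal K$ and of the $g_i$ is the assertion of the lemma. It remains to describe one step.

*The first condition.* Let $\theta=1/(4d)$, $\mathcal K'=\mathcal K-\theta\mathcal G$ and $Z=\mathcal G^{1/2}\mathcal K^{-1}\mathcal G^{1/2}$. Since $\|Z\|\le d$, we have $\mathcal K'\ge\frac34\mathcal K$. The operator
$$
Z'=\mathcal G^{1/2}\mathcal K'^{-1}\mathcal G^{1/2}=Z(I-\theta Z)^{-1}
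$$
commutes with $Z$ and satisfies $Z\le Z'\le\frac43Z$. Put $\Delta=\operatorname{tr}(Z'-Z)=\theta\operatorname{tr}ZZ'>0$ and
$$
\alpha(y)=\Delta^{-1}a_y^*\mathcal K'^{-1}\mathcal G\mathcal K'^{-1}a_y-a_y^*\mathcal K'^{-1}a_y .
$$
By the Sherman–Morrison formula, for $w>0$,
$$
\operatorname{tr}\mathcal G(\mathcal K'+wa_ya_y^*)^{-1}=\operatorname{tr}Z'-\frac{a_y^*\mathcal K'^{-1}\mathcal G\mathcal K'^{-1}a_y}{1/w+a_y^*\mathcal K'^{-1}a_y}.
$$
This is at most $\operatorname{tr}Z$ whenever $1/w\le\alpha(y)$. Moreover,
$$
\int_Y\alpha(y)\,dy=\frac{\operatorname{tr}Z'^2}{\theta\operatorname{tr}ZZ'}-\operatorname{tr}Z'\ge4d-\frac43d>2d.\tag{A.2}
$$

*The second condition.* Let $h_i=g_i+1/d$, and put
$$
\Delta'=\sum_i(g_i^{-1}-h_i^{-1})=\frac1d\sum_i\frac1{g_ih_i},\qquad b_i=\frac1{\Delta'h_i^2}+\frac1{h_i}.
$$
If $w=1/b_i$, then $w<h_i$ and
$$
\frac1{h_i-w}-\frac1{h_i}=\frac{h_i^{-2}}{1/w-1/h_i}=\Delta'.
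$$
So adding a point of $Y_i$ with this weight leaves $\sum_lg_l^{-1}$ unchanged. Since $h_i\ge g_i$, we also have $\sum_ib_i\le d+d=2d$.

Comparing with (A.2), we find $i$ and $y\in Y_i$ with $\alpha(y)\ge b_i$. The choice $y_{k+1}=y$, $w_{k+1}=1/b_i$ preserves positivity and both inequalities in (A.1). $\square$

## References

[1] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh, A universal sampling method for reconstructing signals with simple Fourier transforms, Proc. STOC, 2019.

[2] J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704–1721.

[3] W.-J. Beyn, An integral method for solving nonlinear eigenvalue problems, Linear Algebra Appl. 436 (2012) 3839–3863.

[4] C. Boutsidis, P. Drineas, M. Magdon-Ismail, Near-optimal column-based matrix reconstruction, SIAM J. Comput. 43 (2014) 687–717.

[5] M. B. Cohen, J. Nelson, D. P. Woodruff, Optimal approximate matrix product in terms of stable rank, arXiv:1507.02268.

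[6] F. M. Dopico, S. Marcaida, M. C. Quintana, P. Van Dooren, Local linearizations of rational matrices with application to rational approximations of nonlinear eigenvalue problems, Linear Algebra Appl. 604 (2020) 441–475.

[7] F. M. Dopico, S. Marcaida, M. C. Quintana, P. Van Dooren, Block full rank linearizations of rational matrices, arXiv:2011.00955.

[8] R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17 (1966) 413–415.

[9] W. Rudin, Real and Complex Analysis, 3rd ed., McGraw-Hill, 1987 (for the function theory used in Sections 3 and 4).

[10] K. Glover, Multiplicative approximation of linear multivariable systems with $L_\infty$ error bounds, Proc. American Control Conference, 1986.

[11] I. Gohberg, M. A. Kaashoek, D. C. Lay, Equivalence, linearization, and decomposition of holomorphic operator functions, J. Funct. Anal. 28 (1978) 102–144.

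[12] M. Green, A relative error bound for balanced stochastic truncation, IEEE Trans. Automat. Control 33 (1988) 961–965.

[13] S. Güttel, F. Tisseur, The nonlinear eigenvalue problem, Acta Numer. 26 (2017) 1–94.

[14] S. Güttel, R. Van Beeumen, K. Meerbergen, W. Michiels, NLEIGS: A class of fully rational Krylov methods for nonlinear eigenvalue problems, SIAM J. Sci. Comput. 36 (2014) A2842–A2864.

[15] M. A. Kaashoek, C. V. M. van der Mee, L. Rodman, Analytic operator functions with compact spectrum. I. Spectral nodes, linearization and equivalence, Integral Equations Operator Theory 4 (1981) 504–547.

[16] P. Lietaert, K. Meerbergen, J. Pérez, B. Vandereycken, Automatic rational approximation and linearization of nonlinear eigenvalue problems, IMA J. Numer. Anal. 42 (2022) 1087–1115.

[17] O. Nevanlinna, Growth of operator valued meromorphic functions, Ann. Acad. Sci. Fenn. Math. 25 (2000) 3–30.

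[18] M. Rosenblum, J. Rovnyak, Hardy Classes and Operator Theory, Oxford University Press, 1985.

[19] Y. Saad, M. El-Guide, A. Międlar, A rational approximation method for the nonlinear eigenvalue problem, arXiv:1901.01188.

[20] N. Shao, Y. Nakatsukasa, Convergence analysis of a nonlinear eigensolver based on rational approximation of the resolvent, arXiv:2607.10377.

[21] N. Wiener, P. Masani, The prediction theory of multivariate stochastic processes, I, Acta Math. 98 (1957) 111–150.
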